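# A local approximate S-Lemma for intersections of centered ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Shor relaxation for maximizing an arbitrary quadratic form over a bounded intersection of $m$ centered, possibly degenerate ellipsoids. Bomze and Gabl showed that the relaxation is exact if no three of its constraints can be binding together. Without further assumptions, its worst-case ratio is of order $\log m$. We ask what happens if their condition fails only locally. If every constraint of the relaxation belongs to at most $\tau\ge1$ triples that can be binding together, we prove that the ratio is at most $76\ln(8\tau)$, whatever the dimension and the number of constraints. The logarithmic order is best possible. If every constraint of the relaxation can be binding together with at most $D\ge1$ others, Gaussian rounding attains a ratio $O(\log(4D))$ with constant probability. If partners are counted only at feasible points of the original problem, we obtain a squared logarithm, and we do not know whether the square is needed. The proofs treat the multipliers of the S-procedure as adjustable variables and use Morse theory.

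**Keywords** Quadratic optimization · Shor relaxation · S-Lemma · Approximation ratio · Robust optimization · Morse theory

## 1 Introduction and outline

The Shor relaxation has two well-developed kinds of guarantees. Exactness results look at which constraints can be binding together, while approximation results count all constraints. We review both and then describe a theorem that joins them.

### 1.1 The Shor relaxation and its worst case

Let $A_1,\dots,A_m$ be positive-semidefinite matrices of order $n$ whose sum is positive-definite, and let $Q$ be any symmetric matrix. We consider the quadratically constrained quadratic problem (QCQP)

$$v_1:=\max_{x\in\mathcal F}x^TQx,\qquad \mathcal F:=\{x\in\mathbb R^n: x^TA_ix\le1,\ i\in[1:m]\},$$

and its Shor relaxation

$$v_{Shor}:=\max_{X\in\mathcal F_{Shor}}Q\bullet X,\qquad \mathcal F_{Shor}:=\{X\in\mathcal S^n_+: A_i\bullet X\le1,\ i\in[1:m]\}.$$

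Nemirovski et al. (1999) proved $v_{Shor}\le2\ln(2m^2)\,v_1$ and showed that the order $\log m$ cannot be improved. Their bound underlies the approximate S-Lemma of robust optimization (Ben-Tal et al. 2002; He et al. 2008). Similarly, the relaxation has $(1+\varepsilon)$-optimal solutions of rank $O(\varepsilon^{-2}\log m)$ (So et al. 2008). All these proofs take a union bound over the constraints.

### 1.2 Constraints that are binding together

Call three distinct constraints a *critical triple* if all three are binding at some $X\in\mathcal F_{Shor}$. Condition 1 of Bomze and Gabl (2021) says that there is no critical triple. Their Theorem 3, which also permits indefinite constraints, then gives $v_{Shor}=v_1$ for every $m$. Related non-intersection conditions are studied in Yang et al. (2018), Argue et al. (2023), Joyce and Yang (2024), Kojima et al. (2025) and Arima et al. (2026). These results concern exactness, and they do not bound the gap when the condition fails.

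We measure the failure of Condition 1 by

$$\tau:=\max_{i\in[1:m]}\#\{\text{critical triples containing } i\}.$$

Thus Condition 1 is the case $\tau=0$. Bomze and Gabl test it by solving one semidefinite problem per triple, and the same problems determine $\tau$. Our question is:

> *How large can $v_{Shor}/v_1$ be if each constraint takes part in at most $\tau$ violations of Condition 1, while $m$ and $n$ are arbitrary?*

Pataki's rank theorem gives $O(\tau^{1/4})$ for $\tau\geq1$, see Sect. 2. The best estimate we know from earlier work is therefore $O(\min\{\log m,\tau^{1/4}\})$. We show that the true order is $\log\tau$. Since $\tau\le m^2$, this contains the bound of Nemirovski et al. up to its constant.

### 1.3 Multipliers as adjustable variables

Replacing a total count by a number of neighbours recalls the local lemma of Erdős and Lovász (1975). That lemma does not apply here, because constraints that are never binding together need not be violated independently under random rounding. Instead, we let the multipliers follow a continuous decision rule supported on the nearly binding constraints. The existence of this rule forces a regularized Lagrangian to have a saddle point of large Morse index. The second-order conditions at this point give the bound.

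Several ingredients have precedents. Topological methods for quadratic systems go back to Agrachev (1988), and Barvinok (1995) derived rank bounds from second-order conditions. Entropy smoothing of a maximum is standard, and detecting cliques by a quadratic form on the simplex is an idea of Motzkin and Straus (1965).

Our index estimate was suggested by the topological Figiel–Lindenstrauss–Milman theorem of Frick et al. (2026), see also Zhang (2026). There, a topological index is bounded by a product of logarithms of two total counts. We claim no priority for the general device of bounding the Morse index of an entropy-smoothed function. What we add is a penalty by graph distance, which replaces total counts by degrees, and its coupling with the quadratic constraints.

**Contribution**

All statements refer to the setting of Sect. 1.1 unless noted otherwise.

- In Sect. 3 we prove a trace inequality for positive-semidefinite forms each of which ties for the maximum with few others (see Proposition 5).
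- In Sect. 4.1 we bound the ratio by $76\ln(4D)$ if each constraint can be binding on $\mathcal F_{Shor}$ together with at most $D\ge1$ others. If $D_1\ge1$ bounds the same count on $\mathcal F$, we obtain $418\ln^2(4D_1)$ (see Corollary 1).
- In Sect. 4.2 we answer the question above. For $\tau\ge1$ the ratio is at most $76\ln(8\tau)$, and there are $(1+\varepsilon)$-optimal solutions of rank $O(\varepsilon^{-2}\ln^2(8\tau))$ for $0<\varepsilon\le1$ (see Theorem 8). The order of the ratio is sharp (see Example 2). The rank bound extends to indefinite constraints with a data-dependent error (see Corollary 2).
- In Sect. 5 we show that Gaussian rounding attains the bounds in $D$ and $D_1$ up to absolute constants (see Theorem 9 and Corollary 3).
- In Sect. 6 we derive a local approximate S-Lemma for semi-infinite constraints with quadratic index (see Theorem 10).

## 2 Notation and preliminaries

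We write $[1:m]=\{1,\dots,m\}$. The symmetric and the positive-semidefinite matrices are denoted by $\mathcal S^n$ and $\mathcal S^n_+$, the identity by $E_n$, and the semidefinite order by $\preceq$. Further, $A\bullet B=\operatorname{trace}(A^TB)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. On the standard simplex $\Delta\subset\mathbb R^m$, with relative interior $\operatorname{ri}\Delta$, we use the entropy $\operatorname{Ent}(p)=-\sum_ip_i\ln p_i\geq0$.

Except in Corollary 2, **all $A_i$ are positive-semidefinite and their sum is positive-definite**. Hence

$$h(X):=\max_iA_i\bullet X$$

is positive on $\mathcal S^n_+\setminus\{O\}$, and $\mathcal F_{Shor}$ is compact. For an integer $s\ge1$ put

$$\mathcal F_s:=\{X\in\mathcal F_{Shor}:\operatorname{rank}X\le s\},\qquad v_s:=\max_{X\in\mathcal F_s}Q\bullet X\ \ge 0.$$

By homogeneity,

$$Q\bullet X\le v_s\,h(X)\quad\text{for all }X\in\mathcal S^n_+\text{ of rank at most }s.\tag{1}$$

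If $\sum_{j=1}^sx_jx_j^T\in\mathcal F_{Shor}$, then each $x_j$ lies in $\mathcal F$. Therefore

$$v_1\le v_s\le s\,v_1.\tag{2}$$

By the separation theorem, for $\rho>0$,

$$v_{Shor}\le\rho\,v_s\ \text{ for all }Q\in\mathcal S^n\quad\Longleftrightarrow\quad\mathcal F_{Shor}\subseteq\rho\operatorname{conv}(\mathcal F_s).\tag{3}$$

The *binding graph* $\Gamma_s$ has vertex set $[1:m]$ and joins $i\neq j$ if $A_i\bullet X=A_j\bullet X=1$ for some $X\in\mathcal F_s$. Let $D_s$ be its maximum degree, or $1$ if it has no edge. We abbreviate $\Gamma:=\Gamma_n$ and $D:=D_n$. Thus $\Gamma_1$ refers to the QCQP, $\Gamma$ refers to its relaxation, and $D_1\le D_s\le D$.

We will use two classical results.

**Theorem 1** *Let $X$ be an extreme point of a set described in $\mathcal S^n_+$ by finitely many linear equations and inequalities, of which $k$ hold with equality at $X$. Then $r=\operatorname{rank}X$ satisfies $r(r+1)\le2k$. In particular, $r\le1$ if $k\le2$.*

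*Proof* See Pataki (1998), and note that $X$ is also extreme in the set described by these $k$ equations. □

At a point of $\mathcal F_{Shor}$ with $k\geq 3$ binding constraints we have $\binom{k-1}2\le\tau$. Theorem 1 and (2) thus give the ratio $O(\tau^{1/4})$ mentioned above.

**Theorem 2** *Let $f$ be a smooth function on a smooth manifold without boundary, embedded in a Euclidean space.*

*(a) For almost every linear function $\lambda$, all critical points of $f+\lambda$ are non-degenerate.*

*(b) Suppose all critical points of $f$ are non-degenerate and all its superlevel sets are compact. Then $\{f\ge c\}$ has the homotopy type of a finite CW complex with one $d$-cell for each critical point in this set whose Hessian has exactly $d$ positive eigenvalues.*

*Proof* For (a) see Guillemin and Pollack (1974, Chap. 1, §7). For (b) apply Milnor (1963, Theorem 3.5 and the remark following its proof) to $-f$. □

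## 3 Adjustable multipliers and a trace inequality

We need two auxiliary results. The first turns a continuous decision rule into a saddle point.

**Lemma 3** *Let $\mathcal M\subset\mathbb R^N$ be a nonempty compact smooth manifold of dimension $d$ without boundary. Let $f$ be smooth on $\mathbb R^m\times\mathbb R^N$ and put $L(p,y):=f(p,y)+\operatorname{Ent}(p)$. Suppose a continuous rule $p:\mathcal M\to\Delta$ satisfies $L(p(y),y)>c$ for all $y\in\mathcal M$.*

*Then $L$, restricted to $\operatorname{ri}\Delta\times\mathcal M$, has a critical point with $L\ge c$ at which its Hessian is positive-semidefinite on a $d$-dimensional subspace of the tangent space.*

*Proof* After mixing the rule with a small multiple of the barycenter of $\Delta$, we may assume that its graph is a compact subset of $\operatorname{ri}\Delta\times\mathcal M$. For $\varepsilon>0$, Theorem 2(a) provides a linear function $\lambda_\varepsilon$ of norm at most $\varepsilon$ such that

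$$L_\varepsilon:=L+\varepsilon\sum_i\ln p_i+\lambda_\varepsilon$$

has only non-degenerate critical points on $\operatorname{ri}\Delta\times\mathcal M$. The barrier term makes all its superlevel sets compact.

For small $\varepsilon$, the map $y\mapsto(p(y),y)$ sends $\mathcal M$ into $\{L_\varepsilon\ge c\}$, and the projection onto $\mathcal M$ is a left inverse. Hence the nonzero homology group $H_d(\mathcal M;\mathbb Z_2)$ injects into that of $\{L_\varepsilon\ge c\}$. By Theorem 2(b), this set contains a critical point $(p^\varepsilon,y^\varepsilon)$ whose Hessian has $d$ positive eigenvalues.

At this point, the number

$$-\ln p_i^\varepsilon+\varepsilon/p_i^\varepsilon+\partial_{p_i}(f+\lambda_\varepsilon)(p^\varepsilon,y^\varepsilon)$$

does not depend on $i$. For $\varepsilon\le1$, the last term is bounded in modulus by a constant $K$. Comparison with an index $j$ for which $p_j^\varepsilon\ge1/m$ gives $-\ln p_i^\varepsilon\le\ln m+m+2K$ for all $i$.

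So a subsequence of these points converges in $\operatorname{ri}\Delta\times\mathcal M$ as $\varepsilon\to0$. In a chart around the limit, $L_\varepsilon\to L$ together with its first two derivatives. The limit is therefore a critical point with $L\ge c$ whose Hessian has at least $d$ nonnegative eigenvalues. □

The entropy is strongly concave, but it can be as large as $\ln m$. We will offset it by a mean graph distance. The next lemma shows that this distance controls the entropy and destroys its concavity in only a few directions.

**Lemma 4** *Let $R$ be the distance matrix of a connected graph on $[1:m]$ with degrees at most $D\ge1$. Put $\ell:=\ln(4D)$ and $\sigma(p):=p^TRp$, and let $p\in\operatorname{ri}\Delta$.*

*(a) We have $\operatorname{Ent}(p)\le\ell\,(\sigma(p)+\tfrac14)$.*

*(b) The space $\{z\in\mathbb R^m:\sum_iz_i=0\}$ has a subspace $\mathcal V$ of codimension at most $1+64\ell^2\sigma(p)^2$ on which*

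$$-4\ell\,z^TRz\le\frac12\sum_i\frac{z_i^2}{p_i}.$$

*Proof* By averaging, there is a vertex $o$ whose distances $r_i:=R_{io}$ satisfy $\sum_ip_ir_i\le\sigma(p)$.

(a) At most $D^t$ vertices have $r_i=t$. Jensen's inequality gives

$$\operatorname{Ent}(p)-\ell\sum_ip_ir_i=\sum_ip_i\ln\frac{e^{-\ell r_i}}{p_i}\le\ln\sum_ie^{-\ell r_i}\le\ln\sum_{t\ge0}4^{-t}=\ln\frac43\le\frac\ell4.$$

(b) By the triangle inequality,

$$0\le r_i+r_j-R_{ij}\le2\min\{r_i,r_j\}\le2\sqrt{r_ir_j}.$$

Thus $K_{ij}:=r_i+r_j-R_{ij}-\sqrt{r_ir_j}$ satisfies $|K_{ij}|\le\sqrt{r_ir_j}$. The matrix $\bar K$ with entries $\sqrt{p_ip_j}\,K_{ij}$ then has $\|\bar K\|\le\sum_ip_ir_i\le\sigma(p)$. Consequently, at most $64\ell^2\sigma(p)^2$ of its eigenvalues exceed $1/(8\ell)$.

Let $\mathcal V$ consist of all $z$ with $\sum_iz_i=\sum_i\sqrt{r_i}\,z_i=0$ for which $\bar z:=(z_i/\sqrt{p_i})_i$ is orthogonal to the corresponding eigenvectors. For $z\in\mathcal V$,

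$$-z^TRz=z^TKz=\bar z^T\bar K\bar z\le\frac{\|\bar z\|^2}{8\ell}.\qquad\square$$

We can now prove the inequality on which the rest of the paper rests.

**Proposition 5** *Let $B_1,\dots,B_m\in\mathcal S^N_+$ satisfy $B_i\preceq E_N$ and $\operatorname{trace}B_i\le T$, where $T>0$. Put $b(y):=\max_iy^TB_iy$. Call $i\ne j$ adjacent if $y^TB_iy=y^TB_jy=b(y)>0$ for some $y$. Suppose that every index has at most $D\ge1$ neighbours, and put $\ell:=\ln(4D)$.*

*Let $w:\mathbb R^N\to\mathbb R$ be smooth with $\nabla^2w\preceq\kappa E_N$, where $\kappa\ge0$. Let $\mathcal M$ be a nonempty compact level set of $w$ such that, for some $a,\theta>0$,*

$$b(y)\ge a\quad\text{and}\quad0<y^T\nabla w(y)\le\theta a\qquad\text{for all }y\in\mathcal M.$$

*Then there is a point $y\in\mathcal M$ with*

$$\operatorname{trace}\nabla^2w(y)\le\theta\big(\sqrt T+3\sqrt\ell\big)^2+402\,\ell^2\kappa.$$

*Proof* As $\nabla w$ does not vanish on $\mathcal M$, this set is a compact manifold of dimension $N-1$ without boundary. Replace it by one of its connected components, and delete all indices that nowhere attain the maximum $b$ on it. The closed sets $\{y\in\mathcal M:y^TB_iy=b(y)\}$ cover $\mathcal M$, and two of them meet only if their indices are adjacent. So the remaining indices, again called $[1:m]$, induce a connected graph. Define $R$ and $\sigma$ for this graph as in Lemma 4.

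*Step 1: the Lagrangian.* Put $\beta:=\frac34\sqrt\ell\,(\sqrt T+3\sqrt\ell)$. Choose a smooth concave function $\psi:\mathbb R\to\mathbb R$ with

$$\psi(t)=t\ \text{ for }t\le1,\qquad\psi'>0,\qquad\psi\le1+\frac{\ell}{4\beta}.$$

Then $\psi(t)\le t$ and $\psi'(t)\le1$ for all $t$. With $B(p):=\sum_ip_iB_i$, define

$$L(p,y):=\beta\,\psi\!\left(\frac{y^TB(p)y}{a}\right)-2\ell\,\sigma(p)+\operatorname{Ent}(p).$$

*Step 2: a decision rule.* For non-adjacent $i\neq j$, the continuous function $\min\{y^TB_iy,y^TB_jy\}/b(y)$ is smaller than $1$ on the compact set $\mathcal M$. So there is a $\delta\in(0,1)$ with $\beta\delta<2\ell/m$ such that the continuous rule

$$p_i(y)\ \propto\ \max\{0,\ y^TB_iy-(1-\delta)b(y)\},\qquad p(y)\in\Delta,$$

is always supported on pairwise adjacent indices. It follows that $\sigma(p(y))=1-\|p(y)\|^2\le1-1/m$. Also, $y^TB(p(y))y\ge(1-\delta)a$. Therefore

$$L(p(y),y)\ge\beta(1-\delta)-2\ell+\frac{2\ell}m>\beta-2\ell.$$

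From now on let $(p,y)$ be the critical point that Lemma 3 provides for $c=\beta-2\ell$.

*Step 3: the critical value.* Put $\mu:=y^TB(p)y/a$. By Lemma 4(a),

$$\beta-2\ell\le\beta\psi(\mu)+\frac\ell4-\ell\,\sigma(p).$$

Using first $\sigma\ge0$ and $\psi(\mu)\le\mu$, and then the upper bound on $\psi$, we get

$$\mu\ge1-\frac{9\ell}{4\beta}=\frac{\sqrt T}{\sqrt T+3\sqrt\ell},\qquad\sigma(p)\le\frac52.\tag{4}$$

In particular, the subspace $\mathcal V$ of Lemma 4(b) has codimension at most $1+400\ell^2$.

*Step 4: first- and second-order conditions.* Put $\alpha:=\beta\psi'(\mu)/a$, so that $0<\alpha a\le\beta$. Stationarity in $y$ gives $2\alpha B(p)y=\nu\nabla w(y)$ for a multiplier $\nu$. Multiplication by $y^T$ yields

$$\nu\ge\frac{2\alpha\mu}\theta>0.\tag{5}$$

The Hessian $\mathcal H$ of $L$ on $\operatorname{ri}\Delta\times\mathcal M$ is the Hessian of $L-\nu w$, restricted to the tangent vectors $(z,\xi)$. These satisfy $\sum_iz_i=0$ and $\xi^T\nabla w(y)=0$. Dropping the nonpositive term that contains $\psi''$, we find

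$$\mathcal H(z,\xi)\le2\alpha\,\xi^TB(p)\xi+4\alpha\sum_iz_i\,y^TB_i\xi-4\ell\,z^TRz-\sum_i\frac{z_i^2}{p_i}-\nu\,\xi^T\nabla^2w(y)\xi.$$

Let $z\in\mathcal V$. Then the third and fourth terms add up to at most $-\sum_iz_i^2/(2p_i)$. In particular, $\mathcal H(z,0)<0$ unless $z=0$. Moreover,

$$4\alpha z_i\,y^TB_i\xi-\frac{z_i^2}{2p_i}\le8\alpha^2p_i\,(y^TB_i\xi)^2.$$

For $z\in\mathcal V$ we thus have

$$\mathcal H(z,\xi)\le\xi^T\big(W-\nu\nabla^2w(y)\big)\xi,\qquad W:=2\alpha B(p)+8\alpha^2\sum_ip_iB_iyy^TB_i\in\mathcal S^N_+.\tag{6}$$

Since $B_i^2\preceq B_i$,

$$\operatorname{trace}W\le2\alpha T+8\alpha^2a\mu\le2\alpha\,(T+4\beta\mu).\tag{7}$$

*Step 5: counting dimensions.* By Lemma 3, $\mathcal H\ge0$ on a subspace of dimension $N-1$. Imposing $z\in\mathcal V$ lowers this dimension by at most $1+400\ell^2$. On the resulting subspace, the projection $(z,\xi)\mapsto\xi$ is injective, because $\mathcal H(z,0)<0$ for nonzero $z\in\mathcal V$. Its image $\mathcal X\subseteq\mathbb R^N$ therefore has codimension at most $2+400\ell^2\le402\ell^2$.

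By (6), $\nu\,\xi^T\nabla^2w(y)\xi\le\xi^TW\xi$ for all $\xi\in\mathcal X$. We evaluate the trace in an orthonormal basis that extends one of $\mathcal X$. With (5) and (7), this gives

$$\operatorname{trace}\nabla^2w(y)\le\frac{\operatorname{trace}W}\nu+402\ell^2\kappa\le\theta\Big(\frac T\mu+4\beta\Big)+402\ell^2\kappa.$$

Finally, $T/\mu+4\beta\le(\sqrt T+3\sqrt\ell)^2$ by (4) and the choice of $\beta$. □

## 4 Local bounds for the Shor relaxation

### 4.1 Counting binding pairs

Proposition 5 contains a squared logarithm. To reach a single logarithm, we apply it to matrices with $s$ columns, which divides the contribution of the exceptional directions by $s$. This is where information on the lifted space enters.

**Theorem 6** *Let $s\ge1$ be an integer and $\ell:=\ln(4D_s)$. For every $Q\in\mathcal S^n$,*

$$v_{Shor}\le\Big(1+3\sqrt{\ell/s}\Big)^2v_s+\frac{402\,\ell^2}s\,v_1.$$

*Proof* We may assume $v_{Shor}>0$. Let $V_0V_0^T$ be optimal for the relaxation. Let the $r$ columns of $U$ be orthonormal eigenvectors for the positive eigenvalues of $V_0^TQV_0$, and put

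$$V:=V_0U,\qquad\bar Q:=V^TQV,\qquad\bar A_i:=V^TA_iV.$$

Then $\bar Q$ is positive-definite with $\operatorname{trace}\bar Q\ge v_{Shor}$. Each $\bar A_i$ is positive-semidefinite with trace at most $1$, so $\bar A_i\preceq E_r$. By (1), this implies $\bar Q\preceq v_1E_r$. In particular, $v_s\geq v_1>0$.

On $\mathbb R^{r\times s}\cong\mathbb R^N$ consider the quadratic forms

$$Y\mapsto\operatorname{trace}(Y^T\bar A_iY)=A_i\bullet(VY)(VY)^T.\tag{8}$$

Their matrices $B_i$ consist of $s$ diagonal blocks $\bar A_i$. Hence $B_i\preceq E_N$ and $\operatorname{trace}B_i\le s$. If $i$ and $j$ both attain the maximum $b(Y)>0$, then both are binding at $(VY)(VY)^T/b(Y)\in\mathcal F_s$. So every index has at most $D_s$ neighbours in the sense of Proposition 5.

Take $w(Y):=\operatorname{trace}(Y^T\bar QY)$ and $\mathcal M:=\{w=1\}$. On $\mathcal M$ we have $Y\bullet\nabla w(Y)=2$, and $b\ge1/v_s$ by (1). Proposition 5 applies with $T=s$, $a=1/v_s$, $\theta=2v_s$ and $\kappa=2v_1$. It gives

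$$2s\operatorname{trace}\bar Q\le2v_s\big(\sqrt s+3\sqrt\ell\big)^2+804\,\ell^2v_1.$$

Division by $2s$ completes the proof. □

**Corollary 1** *For every $Q\in\mathcal S^n$ the following hold.*

*(a) $v_{Shor}\le76\ln(4D)\,v_1$.*

*(b) $v_{Shor}\le418\ln^2(4D_1)\,v_1$.*

*(c) $v_{Shor}\le(1+\varepsilon)\,v_s$ whenever $0<\varepsilon\le1$ and $s\ge804\,\varepsilon^{-2}\ln^2(4D)$.*

*Proof* The bound of Theorem 6 increases with $\ell$, so in (a) and (c) we may take $\ell=\ln(4D)>1$.

For (a), choose $s=\lceil15\ell\rceil\le16\ell$. By (2), the ratio is at most

$$(\sqrt s+3\sqrt\ell)^2+402\ell^2/s\le49\ell+27\ell.$$

For (b), choose $s=1$ and note that $(1+3\sqrt\ell)^2\le16\ell^2$ for $\ell=\ln(4D_1)$. In (c), both $(1+3\sqrt{\ell/s})^2-1$ and $402\ell^2/s$ are at most $\varepsilon/2$. □

**Example 1** The number of constraints is not bounded in terms of $D$. Take $P_1,P_2,C_1,\dots,C_M\in\mathcal S^n_+$ with $P_1+P_2$ positive-definite, and angles $0<t_1<\dots<t_J<\pi/2$. Consider the $m=JM$ matrices

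$$A_{jk}:=\cos(t_j)P_1+\sin(t_j)P_2+C_k.$$

If constraint $(j,k)$ is binding at $X$, then $t_j$ is nearest to the polar angle of the nonzero vector $(P_1\bullet X,P_2\bullet X)$. Neighbours in $\Gamma$ thus have first indices differing by at most one. Hence $D<3M$, and the ratio is at most $76\ln(12M)$ for all $J$ and $n$.

**Remark** Part (b) has a geometric consequence. Let $n\ge2$, and let the polytope $\{x:|a_i^Tx|\le1,\ i\in[1:m]\}$, described without redundancy, lie between the centered balls of radii $1$ and $t$. For $A_i=a_ia_i^T$ and $Q=E_n$ we have $v_{Shor}\ge n$ and $v_1\le t^2$. So some facet meets at least $\frac14\exp(\sqrt n/(21t))$ other facets, however many facets there are in total.

### 4.2 Counting violations of Condition 1

The degree $D$ also counts pairs that lie in no critical triple. We now show that these pairs cost nothing. Let $\Gamma^*$ be the subgraph of $\Gamma$ that joins two indices if they belong to a common critical triple. Its degrees are at most $2\tau$. Call $(i,j)$ a *bridge* if $\{i,j\}$ is an edge of $\Gamma$ but not of $\Gamma^*$.

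**Lemma 7** *Suppose at least three constraints are binding at $X^*\in\mathcal F_{Shor}$, and let $\mathcal I$ be the connected component of $\Gamma^*$ containing them. Put $h_{\mathcal I}(X):=\max_{i\in\mathcal I}A_i\bullet X$ and*

$$\mathcal K:=\{X\in\mathcal S^n_+:(A_i-A_j)\bullet X\ge0\text{ for all bridges }(i,j)\text{ with }i\in\mathcal I\}.$$

*(a) If $(i,j)$ is a bridge and $X\in\mathcal S^n_+\setminus\{O\}$ satisfies $A_i\bullet X=A_j\bullet X$, then $A_k\bullet X<A_i\bullet X$ for all $k\notin\{i,j\}$.*

*(b) We have $X^*\in\mathcal K$, and $h_{\mathcal I}=h$ on $\mathcal K$.*

*(c) The matrix $\sum_{i\in\mathcal I}A_i$ is positive-definite, and the binding graph of the relaxation of the subsystem $\mathcal I$ has degrees at most $2\tau$.*

*Proof* By homogeneity we may work on $\mathcal P:=\{X\in\mathcal S^n_+:\operatorname{trace}X=1\}$. This set is covered by the compact convex cells

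$$\mathcal C_i:=\{X\in\mathcal P:A_i\bullet X=h(X)\}.$$

Since $h>0$ on $\mathcal P$, constraints can be binding together exactly if their cells have a common point.

(a) Let $\mathcal Z:=\{X\in\mathcal P:A_i\bullet X=A_j\bullet X\}$. Its subset $\mathcal C_i\cap\mathcal C_j$ is nonempty and closed. It is also open in $\mathcal Z$, because no third cell meets it. As $\mathcal Z$ is convex, $\mathcal Z=\mathcal C_i\cap\mathcal C_j$. This proves (a).

(b) Fix a bridge $(i,j)$ with $i\in\mathcal I$, and put $\mathcal P^\pm:=\{X\in\mathcal P:\pm(A_i-A_j)\bullet X>0\}$. By (a) and convexity, each nonempty cell $\mathcal C_k$ with $k\notin\{i,j\}$ lies in $\mathcal P^+$ or in $\mathcal P^-$. Give $k$ the corresponding sign. Give $i$ the sign $+$ and $j$ the sign $-$.

Since $\mathcal C_i\subseteq\mathcal P^+\cup\mathcal Z$ and $\mathcal C_j\subseteq\mathcal P^-\cup\mathcal Z$, the only edge of $\Gamma$ between different signs is $\{i,j\}$. This edge is not in $\Gamma^*$, so all of $\mathcal I$ has the sign $+$. Thus

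$$j\notin\mathcal I,\qquad\mathcal C_k\subseteq\mathcal P^+\ \text{ for all }k\in\mathcal I\setminus\{i\}.\tag{9}$$

In particular, $X_0:=X^*/\operatorname{trace}X^*$ satisfies all bridge inequalities of $\mathcal K$ strictly, because it lies in three cells with indices in $\mathcal I$.

Suppose that some $X\in\mathcal K\cap\mathcal P$ lies outside the closed set $\mathcal C:=\bigcup_{i\in\mathcal I}\mathcal C_i$. Let $X_1\ne X$ be the last point of $\mathcal C$ on the segment from $X_0$ to $X$. All bridge inequalities of $\mathcal K$ are strict at $X_1$. But $X_1$ is a limit of points outside $\mathcal C$, so $X_1\in\mathcal C_i\cap\mathcal C_j$ for some $i\in\mathcal I$ and $j\notin\mathcal I$. This pair is a bridge whose inequality is binding at $X_1$, a contradiction. Hence $\mathcal K\cap\mathcal P\subseteq\mathcal C$, which proves (b).

(c) Let $X\in\mathcal P\setminus\mathcal K$, say $X\in\mathcal P^-$ for the bridge $(i,j)$ with $i\in\mathcal I$. For $k\in\mathcal I\setminus\{i\}$ choose $X_k\in\mathcal C_k$. By (9), the segment from $X_k$ to $X$ crosses $\mathcal Z$. The linear function $(A_k-A_i)\bullet(\cdot)$ is nonnegative at $X_k$ and, by (a), negative at the crossing point. So it is negative at $X$, that is,

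$$0\le A_k\bullet X<A_i\bullet X.$$

Outside $\mathcal K$, the maximum $h_{\mathcal I}$ is therefore positive and attained by a single index. Together with (b), this shows $h_{\mathcal I}>0$ on $\mathcal P$, which is the first claim.

It also shows that two constraints of the subsystem can be binding together only on $\mathcal K$. By (b) they are then adjacent in $\Gamma$. By (9), no bridge has both ends in $\mathcal I$, so they are adjacent in $\Gamma^*$. □

We arrive at the main result. The last step of its proof adapts the extreme point arguments of Yang et al. (2018) and Bomze and Gabl (2021).

**Theorem 8** *Let $A_1,\dots,A_m\in\mathcal S^n_+$ have a positive-definite sum. Suppose that every constraint belongs to at most $\tau\ge1$ critical triples. Then, for every $Q\in\mathcal S^n$,*

$$v_1\le v_{Shor}\le76\ln(8\tau)\,v_1.$$

*Moreover, $v_{Shor}\le(1+\varepsilon)v_s$ whenever $0<\varepsilon\le1$ and $s\ge804\,\varepsilon^{-2}\ln^2(8\tau)$.*

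*Proof* We show $v_{Shor}\le\rho\,v_s$, where either $s=1$ and $\rho=76\ln(8\tau)$, or $s$ is as in the second claim and $\rho=1+\varepsilon$. Let $X^*$ be an optimal extreme point of $\mathcal F_{Shor}$. If at most two constraints are binding there, then $v_{Shor}=v_1$ by Theorem 1.

Otherwise, take $\mathcal I$ and $\mathcal K$ from Lemma 7, and consider the compact convex set

$$\mathcal G:=\operatorname{conv}\{X\in\mathcal S^n_+:h_{\mathcal I}(X)\le1,\ \operatorname{rank}X\le s\}.$$

By Lemma 7(c), Corollary 1 applies to the subsystem $\mathcal I$ with degree bound $2\tau$. With (3) and Lemma 7(b), it gives $X^*/\rho\in\mathcal G\cap\mathcal K$. Let $X'$ be an extreme point of $\mathcal G\cap\mathcal K$ that maximizes $Q\bullet X$ over this set. It suffices to show $Q\bullet X'\le v_s$.

Suppose all bridge inequalities of $\mathcal K$ are strict at $X'$. Then $X'$ is extreme in $\mathcal G$, so its rank is at most $s$. Also $h(X')=h_{\mathcal I}(X')\le1$. Thus $X'\in\mathcal F_s$.

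In the remaining case, there is a bridge $(i,j)$ with $i\in\mathcal I$ such that $X'$ lies in

$$\{X\in\mathcal S^n_+:(A_i-A_j)\bullet X=0,\ A_i\bullet X\le1\}.$$

By Lemma 7(a), this is a compact subset of $\mathcal F_{Shor}$. By Theorem 1, its extreme points lie in $\mathcal F_1$. Hence $Q\bullet X'\le v_1\le v_s$. □

**Example 2** (Sharpness) We use the familiar approximation of a ball by strips. By the standard volume bound, there are $m\le5^n$ unit vectors $a_i$ such that every unit vector is within distance $1/2$ of one of them. Then $\max_ia_i^Tx\ge\frac78\|x\|$ for all $x$. Put $A_i:=a_ia_i^T/c_i$ with $c_i\in[1,1.1]$, and $Q:=E_n$. As $E_n\in\mathcal F_{Shor}$,

$$v_{Shor}\ge n,\qquad v_1\le1.1\cdot\tfrac{64}{49}<\tfrac32,\qquad\tau\le25^n.$$

For $t\ge1$, the worst ratio among all systems with $\tau\le t$ therefore lies between $\frac23\lfloor\log_{25}t\rfloor$ and $76\ln(8t)$.

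For generic $c_i$, at most $k=\binom{n+1}2$ of the equations $a_i^TXa_i=c_i$ have a common solution. So a bound $k$ on the number of constraints binding at any single matrix still allows a ratio of order $\sqrt k$. A logarithmic bound in terms of that number alone is impossible.

Indefinite constraints admit no data-independent ratio, even for $m=3$ (He et al. 2008). The statement on ranks does extend to them, with an error that depends on how far they are from convex.

**Corollary 2** *Let $A_1,\dots,A_m\in\mathcal S^n$ be arbitrary matrices for which $\mathcal F_{Shor}$ is bounded. Suppose that every constraint belongs to at most $\tau\ge1$ critical triples. Choose $B\in\mathcal S^n_+$ with $A_i+B\in\mathcal S^n_+$ for all $i$, and put $\gamma:=\max_{X\in\mathcal F_{Shor}}B\bullet X$. If $0<\varepsilon\le1$ and $s\ge804\,\varepsilon^{-2}\ln^2(8\tau)$, then*

$$v_{Shor}\le\big(1+\varepsilon(1+\gamma)\big)\,v_s\quad\text{for all }Q\in\mathcal S^n.$$

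*Proof* Boundedness means that $h>0$ on $\mathcal S^n_+\setminus\{O\}$, so (1) remains valid. Also, a triple is critical exactly if its members attain $h(X)$ together at some nonzero $X\in\mathcal S^n_+$. Hence the matrices $A_i+B$ have the same critical triples, and they satisfy the assumptions of Theorem 8.

If $v_s=0$, then $Q\preceq O$ and the claim is trivial. Otherwise scale $Q$ so that $v_s=1$. By (1), $(Q+B)\bullet X\le h(X)+B\bullet X$ for all $X\in\mathcal S^n_+$ of rank at most $s$. Theorem 8 then gives

$$(Q+B)\bullet X\le(1+\varepsilon)\big(h(X)+B\bullet X\big)\quad\text{for all }X\in\mathcal S^n_+.$$

On $\mathcal F_{Shor}$ this implies $Q\bullet X\le1+\varepsilon+\varepsilon\gamma$. □

## 5 Randomized rounding

The topological argument compares optimal values but does not produce a good feasible point. We now show that the usual Gaussian rounding does. For this we apply Proposition 5 to a non-quadratic function $w$ built from the heat equation.

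**Theorem 9** *There is an absolute constant $C$ with the following property. If $g$ is a centered Gaussian vector with covariance matrix $X\in\mathcal F_{Shor}$, then*

$$\mathbb E\max_ig^TA_ig\le C\min\{\ln(4D),\ \ln^2(4D_1)\}.$$

*Proof* Assume $X\ne O$ and write $X=VV^T$, where $V$ has $r$ linearly independent columns. Put $\bar A_i:=V^TA_iV$. Then $\bar h(y):=\max_iy^T\bar A_iy$ is the square of a norm on $\mathbb R^r$, and $\bar h(y)\le\|y\|^2$. Consider its Moreau envelope

$$u(y):=\min_z\{\bar h(z)+\|y-z\|^2\}.$$

From $\bar h(y)\le2\bar h(z)+2\|y-z\|^2$ we get $\bar h/2\le u\le\bar h$. The function $u$ is convex, even and homogeneous of degree two, so it is again the square of a norm. Also, $\|y\|^2-u(y)$ is convex, being a supremum of affine functions.

Fix $s\ge1$ and put $\ell:=\ln(4D_s)$. Let $b$ be the maximum of the forms (8), which satisfy the assumptions of Proposition 5 with $T=s$ as before. For $Y\in\mathbb R^{r\times s}$ with columns $y_j$, define

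$$\varphi(Y):=\frac1s\sum_{j=1}^su(y_j).$$

This is the square of a norm, $\varphi\le b$, and $\|Y\|^2/s-\varphi(Y)$ is convex. If $Z$ has independent standard normal entries, then

$$\eta:=\mathbb E\,\varphi(Z)\ge\tfrac12\,\mathbb E\max_ig^TA_ig>0.$$

For $t>0$ let $\varphi_t(Y):=\mathbb E\,\varphi(Y+\sqrt tZ)$. This function is smooth in $(t,Y)$, and convex and even in $Y$. It satisfies

$$\nabla^2\varphi_t\preceq\tfrac2sE_N,\qquad\partial_t\varphi_t=\tfrac12\operatorname{trace}\nabla^2\varphi_t.$$

Its minimum is $\varphi_t(O)=t\eta$. With the inequalities of Jensen and Minkowski, we obtain

$$\max\{\varphi(Y),t\eta\}\le\varphi_t(Y)\le\big(\sqrt{\varphi(Y)}+\sqrt{t\eta}\big)^2.\tag{10}$$

Now define

$$w(Y):=\int_{1/16}^1\big(\varphi_t(Y)-t\eta\big)\,dt,\qquad\mathcal M:=\{w=\eta/64\}.$$

The function $w$ is smooth, convex and coercive, with $w(O)=0$ and $\nabla^2w\preceq\frac2sE_N$. In particular, $\mathcal M$ is nonempty and compact. By (10), the integrand is nonnegative and $w\le\varphi+2\sqrt{\varphi\eta}$.

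If $\varphi(Y)\ge\eta/4$, then

$$w(Y)\ge\eta\int_{1/16}^{1/4}\big(\tfrac14-t\big)\,dt=\frac{9\eta}{512}>\frac\eta{64}.$$

So $\varphi<\eta/4$ on $\mathcal M$. This has three consequences for $Y\in\mathcal M$:

- From $\eta/64\le\frac52\sqrt{\varphi(Y)\eta}$ we get $b(Y)\ge\varphi(Y)\ge a:=\eta/160^2$.
- By convexity, $0<w(Y)\le Y\bullet\nabla w(Y)\le w(2Y)\le3\eta=\theta a$, where $\theta:=3\cdot160^2$.
- By (10), $\operatorname{trace}\nabla^2w(Y)=2\big(\varphi_1(Y)-\varphi_{1/16}(Y)\big)\ge2\big(1-\frac9{16}\big)\eta=\frac78\eta$.

Proposition 5 now yields

$$\frac78\,\eta\le\theta\big(\sqrt s+3\sqrt\ell\big)^2+\frac{804\,\ell^2}s.$$

The choices $s=\lceil\ln(4D)\rceil$ and $s=1$ give the two bounds. □

**Corollary 3** *Assume $v_{Shor}>0$, and let $g$ be a centered Gaussian vector whose covariance matrix is optimal for the relaxation. With probability at least $1/50$, the point $x:=g/\sqrt{h(gg^T)}\in\mathcal F$ satisfies*

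$$x^TQx\ge\frac{v_{Shor}}{100\,C\min\{\ln(4D),\ \ln^2(4D_1)\}}.$$

*Proof* A quadratic form of a centered Gaussian vector is at least its mean with probability greater than $3/100$ (He et al. 2008, Lemma 3.1 of the arXiv version). By Markov's inequality, $h(gg^T)$ exceeds $100$ times its mean with probability at most $1/100$. Now apply Theorem 9. □

The rounding procedure does not need to know the binding graphs.

## 6 An application to robust optimization

Consider a semi-infinite constraint with quadratic index,

$$u^TQu+q^Tu+\omega\ge0\quad\text{for all }u\in\mathcal U,\tag{11}$$

where $(Q,q,\omega)$ may depend affinely on a decision vector. For $\mathcal U=\mathcal F$, the reformulation strategy in Sect. 3 of Bomze and Gabl (2021), applied to the Shor relaxation, leads to

$$\begin{pmatrix}Q+\sum_i\lambda_iA_i&\frac12q\\[2pt]\frac12q^T&\omega-\sum_i\lambda_i\end{pmatrix}\in\mathcal S^{n+1}_+\quad\text{for some }\lambda\in\mathbb R^m_+.\tag{12}$$

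The approximate S-Lemma bounds the conservatism of (12) by an inflation of $\mathcal F$ of order $\sqrt{\log m}$. Our local version reads as follows.

**Theorem 10** *Under the assumptions of Theorem 8, let*

$$\rho:=\min\{76\ln(8\tau),\ 76\ln(4D),\ 418\ln^2(4D_1)\}.$$

*If (12) holds, then (11) holds for $\mathcal U=\mathcal F$. Conversely, if (11) holds for $\mathcal U=(1+\sqrt\rho)\mathcal F$, then (12) holds.*

*Proof* For the first claim, evaluate the quadratic form in (12) at $(u,1)$.

For the converse, let $X\in\mathcal F_{Shor}$ and $xx^T\preceq X$. Then $x\in\mathcal F$ and $X-xx^T\in\mathcal F_{Shor}$. By Theorem 8, Corollary 1 and (3), there is a finitely supported random vector $z\in\mathcal F$ with

$$X-xx^T=\rho\,\mathbb E\,zz^T.$$

After multiplying $z$ by an independent random sign, we may assume $\mathbb Ez=0$. Since $\mathcal F$ is convex, $u:=x+\sqrt\rho\,z$ lies in $(1+\sqrt\rho)\mathcal F$. Moreover, $\mathbb Eu=x$ and $\mathbb E\,uu^T=X$. Taking expectations in (11) shows that

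$$\min\{Q\bullet X+q^Tx+\omega:X\in\mathcal F_{Shor},\ xx^T\preceq X\}\ge0.$$

This semidefinite problem has a Slater point, namely $x=0$ together with a small positive multiple of $E_n$. Its dual therefore attains the same nonnegative value, which gives (12). □

## 7 Conclusion

For bounded intersections of centered ellipsoids, the quality of the Shor relaxation is controlled by a local count. If each constraint takes part in at most $\tau\ge1$ violations of the condition of Bomze and Gabl, the worst-case ratio has order $\ln(8\tau)$, independently of $m$ and $n$. We have not optimized the constants, so the classical bound is numerically better unless $m$ is very large compared with $\tau$.

Two points remain open. In terms of the degree $D_1$ of the original problem, Example 2 and Corollary 1 place the worst-case ratio between the orders $\ln(4D_1)$ and $\ln^2(4D_1)$, and we have not closed this gap. Also, the rounding guarantee is proved in terms of $D$ and $D_1$, but not in terms of $\tau$.
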